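# LINEAR BOUNDS ON THE EMPIRICAL DISTRIBUTION FUNCTION BY WAY OF THE LAST CROSSING

Claude

*Autonomous unpublished manuscript*

Shorack and Wellner (1978) found series tests that decide, under monotonicity conditions on $\lambda_n$, whether the uniform empirical df eventually stays below the line $\lambda_n t$, and whether, from the smallest observation on, it eventually stays above the line $t/\lambda_n$. We give short self-contained proofs under the same conditions. The hardest assertion, the divergence half of the second test, follows by bounding from below the probability that the last crossing occurs at time $n$. No subsequence, second moment estimate or zero–one law is used.

The companion tests for the $k$th smallest observation, $k$ fixed, are proved in the same way.

An example shows that the extension to nonidentical df's stated in the 1978 paper needs amendment.

*Key words and phrases.* Empirical df, linear bounds, upper class sequences, order statistics, last exit decomposition.

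## 1. Introduction and statement of the theorems

Throughout, $\xi_1,\xi_2,\dots$ is a sequence of independent uniform $(0,1)$ variables. Its first $n$ terms have empirical df $\Gamma_n$ and order statistics $\xi_{n1}\le\dots\le\xi_{nn}$, and we put $\xi_{nk}\equiv1$ for $k>n$. Write $I$ for the identity function, $\|f\|_a^b$ for the supremum of $|f|$ on $[a,b]$, and $\|f\|$ for its supremum on $(0,1]$. The constants $c_n,\lambda_n,t_n$ are positive, $\nearrow$ and $\searrow$ denote weak monotonicity, and $\log_2n\equiv\log\log n$.

The following are Theorems 1–3 of Shorack and Wellner (1978), with hypotheses unchanged. Theorems 2 and 3 are the main results of that paper, and nearly all the difficulty lies in Theorem 3. Theorem 1(i) is due to Kiefer (1972). Theorem 1(ii) is due to Robbins and Siegmund (1971) when $k=1$; for $k>1$ see also Frankel (1976).

**THEOREM 1.** *Fix an integer $k\ge1$.*

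(i) *Assume $c_n\searrow$. Then $P(n\xi_{nk}\le c_n\text{ i.o.})$ is $0$ if $\sum c_n^k/n$ converges, and $1$ if it diverges.*

(ii) *Assume $c_n/n\searrow$, and that $c_n\nearrow$ or $\liminf c_n/\log_2n\ge1$. Then $P(n\xi_{nk}>c_n\text{ i.o.})$ is $0$ if $\sum c_n^ke^{-c_n}/n$ converges, and $1$ if it diverges.*

**THEOREM 2.** *Assume $n\lambda_n\nearrow$. Then $P(\|\Gamma_n/I\|\ge\lambda_n\text{ i.o.})$ is $0$ if $\sum 1/(n\lambda_n)$ converges, and $1$ if it diverges.*

The 1978 proof applies the exact distribution of $\|\Gamma_n/I\|$ along a geometric subsequence. One use of Doob's inequality will replace both the distribution and the subsequence.

**THEOREM 3.** *Assume $\lambda_n/n\searrow$, and that $\lambda_n\nearrow$ or $\liminf\lambda_n/\log_2n\ge1$. Then $P(\|I/\Gamma_n\|_{\xi_{n1}}^1\ge\lambda_n\text{ i.o.})$ is $0$ if $\sum\lambda_n^2e^{-\lambda_n}/n$ converges, and $1$ if it diverges.*

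For the convergence half, Shorack and Wellner use Chang's (1964) distribution formula, the subsequence $\exp(\alpha j/\log j)$, and two estimates modelled on Robbins and Siegmund. They reduce the divergence half to Theorem 1(ii) with $k=2$. For that they refer to Frankel and to a proof of their own, which they omit and describe as very long. We keep this reduction and prove everything else from independence, symmetry and Markov's inequality.

Theorem 1(ii) has been revisited since. For $k=1$, Klass (1984) obtained a test for arbitrary boundaries in terms of a specially constructed subsequence, Klass (1985) established the series form under weakened hypotheses, and Godbole (1987) gave a martingale proof of that form. Theorem 3 needs $k=2$, and Wang (1997) extended Klass's results to every fixed $k$. (This account of the four papers rests on their abstracts.) Results for fixed $k$ do not by themselves give the convergence half of Theorem 3, which involves all the order statistics at once.

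Several of the ideas below are borrowed. Counting only the times at which a run of crossings ends, as in (2), is the device of Barndorff-Nielsen (1961). Decomposition by the last visit is a classical way to prove recurrence; see Dvoretzky and Erdős (1951). The reverse martingale $\Gamma_n(t)/t$ is standard (see Shorack and Wellner (1986)), and our weights are in the spirit of Hájek and Rényi (1955). The step we have not seen elsewhere is inequality (3). It rests on the observation that discarding the first half of a sample reduces the probability of no further crossing by at most a factor of about $2^k$.

## 2. Proofs

If $w_j\ge0$ and $\sum w_j<\infty$, then $Z(t)\equiv t^{-1}\sum_{j=1}^\infty w_j1[\xi_j\le t]$ satisfies

$$P(\|Z\|\ge1)\le\sum_{j=1}^\infty w_j. \tag{1}$$

Indeed, let $\mathcal F_t$ be generated by the variables $\max(\xi_j,t)$, $j\ge1$. For $s<t$ we have $P(\xi_j\le s\mid\mathcal F_t)=(s/t)1[\xi_j\le t]$. So, as $t$ decreases, $Z(t)$ is a nonnegative martingale with mean $\sum w_j$. Since $Z$ is right continuous, $\|Z\|$ is its supremum over the rationals, and Doob's maximal inequality gives $P(\|Z\|>x)\le x^{-1}\sum w_j$. Let $x\uparrow1$.

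**PROOF OF THEOREM 2.** Put $a_n\equiv n\lambda_n$, and first let $\sum1/a_n$ converge. Fix $m$ and take $w_j=\min(1/a_j,1/a_m)$. If $n\ge m$, then $w_j\ge1/a_n$ for all $j\le n$, and so $Z(t)\ge\Gamma_n(t)/(\lambda_nt)$. By (1),

$$P(\|\Gamma_n/I\|\ge\lambda_n\text{ for some }n\ge m)\le\sum_{j=1}^\infty\min(1/a_j,1/a_m).$$

The right side tends to $0$ as $m\to\infty$, by dominated convergence.

For a divergent series we argue as Shorack and Wellner do. By the second Borel–Cantelli lemma, a.s. $\xi_n\le1/a_n$ for infinitely many $n$. For each such $n$ we have $\|\Gamma_n/I\|\ge1/(n\xi_n)\ge\lambda_n$. □

Theorem 3 rests on two inequalities, one for each half. In both, $k\ge1$ and $t_n\searrow$.

*If $nt_n\to\infty$, then for every $m\ge1$*

$$P(\xi_{nk}>t_n\text{ for some }n\ge m)\le\frac{e^{k-1}}{(k-1)!}\sum_{n=m}^\infty\frac{(nt_n)^k}{n}e^{-nt_n}. \tag{2}$$

For $n\ge k$ we have $E\xi_{nk}=k/(n+1)$, so $P(\xi_{nk}>t_n)\to0$ by Markov's inequality. Hence a.s. $\xi_{nk}\le t_n$ for infinitely many $n$. On the event in (2) there is therefore a.s. an $n\ge m$ with

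$$\xi_{n+1,k}\le t_{n+1}\le t_n<\xi_{nk}.$$

This requires that $t_n<1$, and that $[0,t_n]$ contain $\xi_{n+1}$ and exactly $k-1$ of $\xi_1,\dots,\xi_n$. The probability of that is zero if $n<k-1$, and otherwise is

$$\binom n{k-1}t_n^k(1-t_n)^{n-k+1}\le\frac{n^{k-1}}{(k-1)!}\,t_n^k\,e^{k-1-nt_n}.$$

Summing over $n\ge m$ proves (2).

*Let $L\equiv\sup\{n:\xi_{nk}>t_n\}\le\infty$ be the time of the last crossing, with $\sup\emptyset\equiv0$. If $n>k$ and $t_n<1$, then*

$$P(L=n)\ge\binom n{k-1}t_{2n}^k(1-t_n)^{n-k+1}\cdot\frac{\binom{n-1}k}{\binom{2n}k}\,P(L<2n). \tag{3}$$

To prove this, consider two events:

- $A$: $\xi_{n+1}$ and $k-1$ of $\xi_1,\dots,\xi_n$ are $\le t_{2n}$, and the other $n-k+1$ of them exceed $t_n$.
- $B$: for every $j\ge2n$, at least $k$ of $\xi_{n+2},\dots,\xi_j$ are $\le t_j$.

On $A$ we have $\xi_{nk}>t_n$, and also $\xi_{jk}\le t_{2n}\le t_j$ for $n<j\le2n$. On $B$ we have $\xi_{jk}\le t_j$ for $j\ge2n$. Thus $L=n$ on $A\cap B$. The two events involve disjoint sets of observations, so

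$$\text{(a)}\qquad P(L=n)\ge P(A)P(B)=\binom n{k-1}t_{2n}^k(1-t_n)^{n-k+1}P(B).$$

Let $J$ be the set of indices of the $k$ smallest among $\xi_1,\dots,\xi_{2n}$. If $J\subset\{n+2,\dots,2n\}$, then none of $\xi_1,\dots,\xi_{n+1}$ is among the $k$ smallest at any time $j\ge2n$. If in addition $L<2n$, then $B$ occurs. But the event

$$[L<2n]=[\xi_{jk}\le t_j\text{ for all }j\ge2n]$$

is invariant under permutations of $\xi_1,\dots,\xi_{2n}$. The $\binom{2n}k$ values of $J$ therefore split it into parts of equal probability, and

$$\text{(b)}\qquad P(B)\ge\binom{n-1}k\binom{2n}k^{-1}P(L<2n).$$

Now (a) and (b) give (3).

**PROOF OF THEOREM 3.** Since $\Gamma_n=i/n$ on $[\xi_{ni},\xi_{n,i+1})$, we have a.s.

$$M_n\equiv\|I/\Gamma_n\|_{\xi_{n1}}^1=\max_{1\le i\le n}n\xi_{n,i+1}/i .$$

Let the series converge. We first check that $\lambda_n\to\infty$. Either hypothesis gives $a\equiv\inf\lambda_n>0$. If $\lambda_m\le K$, then $a\le\lambda_n\le2K$ for $m\le n<2m$, and these $n$ contribute at least $a^2e^{-2K}/2$ to the series. For each $K$ this can happen for only finitely many $m$.

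Take $m$ so large that $\lambda_n\ge5$ for $n\ge m$. For these $n$ we have $P(M_n=\lambda_n)=0$ and $q_n\equiv\lambda_ne^{2-\lambda_n}<1/4$. Apply (2) with $k=i+1$ and $t_n=i\lambda_n/n$, sum over $i$, and use $i^i\le e^i\,i!$. This gives

$$\begin{aligned}
P(M_n\ge\lambda_n\text{ for some }n\ge m)
&\le\sum_{n=m}^\infty\sum_{i=1}^\infty\frac{e^i}{i!}\,\frac{(i\lambda_n)^{i+1}}{n}e^{-i\lambda_n}\\
&\le\sum_{n=m}^\infty\frac{\lambda_n}n\sum_{i=1}^\infty iq_n^i
\;\le\;2e^2\sum_{n=m}^\infty\frac{\lambda_n^2}ne^{-\lambda_n},
\end{aligned}$$

since $\sum iq^i=q/(1-q)^2\le2q$ for $0\le q\le1/4$. Letting $m\to\infty$ proves the convergence half.

For the other half, define $L$ using $t_n=\lambda_n/n$ and any fixed $k$. We claim that

$$P(L<\infty)>0\quad\text{implies}\quad\sum_{n=1}^\infty\frac{\lambda_n^k}{n}e^{-\lambda_n}<\infty. \tag{4}$$

Let $S\equiv\{n\ge3:\lambda_n\le2\log_2n\}$. For large $n\notin S$ the $n$th term is at most $(2\log_2n)^k/(n(\log n)^2)$, because $x^ke^{-x}$ decreases for $x\ge k$. These terms have a finite sum. As $n\to\infty$ in $S$, the factors in (3) behave as follows:

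- $\binom n{k-1}\sim n^{k-1}/(k-1)!$.
- Either hypothesis gives $\lambda_{2n}\ge\lambda_n/3$ eventually, so $t_{2n}\ge\lambda_n/(6n)$.
- Since $nt_n^2\to0$, we have $t_n<1$ eventually and $(1-t_n)^{n-k+1}\sim e^{-\lambda_n}$.
- $\binom{n-1}k\binom{2n}k^{-1}P(L<2n)\to2^{-k}P(L<\infty)>0$.

So there is a $\delta>0$ with

$$P(L=n)\ge\delta\,\frac{\lambda_n^k}{n}e^{-\lambda_n}\qquad\text{for all large }n\in S.$$

As $\sum_nP(L=n)\le1$, this proves (4).

If the series in Theorem 3 diverges, then (4) with $k=2$ shows that $L=\infty$ a.s. Thus a.s. $M_n\ge n\xi_{n2}>\lambda_n$ infinitely often. □

**REMARK.** In Theorem 3 it suffices that $\lambda_n/n\searrow$ and $\liminf\lambda_n>0$, and likewise for $c_n$ in Theorem 1(ii). (For a single order statistic, compare Klass (1985) and Wang (1997).) The convergence half used no more than this. To obtain (4), take $S=\{n:\lambda_n\le n^{1/3}\}$ and leave $t_{2n}$ as it stands in (3). Then $\sum\lambda_{2n}^ke^{-\lambda_n}/n$ converges over $S$. It also converges over the complement of $S$, where $\lambda_n>n^{1/3}$, because $\lambda_{2n}\le2\lambda_n$. Since $\inf\lambda_n>0$, it follows that $\sum e^{-\lambda_n}/n<\infty$, and hence that $\sum e^{-\lambda_{2n}}/n<\infty$. Finally, separating the cases $\lambda_n\le2\lambda_{2n}$ and $\lambda_n>2\lambda_{2n}$ gives

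$$\lambda_n^ke^{-\lambda_n}\le2^k\lambda_{2n}^ke^{-\lambda_n}+e^{-\lambda_{2n}}\sup_{x>0}x^ke^{-x/2},$$

and (4) follows.

**PROOF OF THEOREM 1.** Put $t_n\equiv c_n/n$.

(ii) The divergence half is (4), with $c_n$ for $\lambda_n$. If the series converges, then $c_n\to\infty$ by the argument given for $\lambda_n$, with $a^k$ in place of $a^2$. Now let $m\to\infty$ in (2).

(i) This part is not needed for Theorems 2 and 3, but it yields to the same method. Here $t_n\searrow0$ and $t_{2n}\le t_n/2$. For $n\ge k$ let $E_n\equiv[\xi_n\le t_n,\ \xi_{nk}\le t_n]$. Then

$$P(E_n)\le\binom{n-1}{k-1}t_n^k\le c_n^k/n.$$

If $\xi_{nk}\le t_n$, and $j\le n$ is the largest index with $\xi_j\le t_n$, then $E_j$ occurs. Since $t_n\to0$, a.s. each $j$ arises in this way from only finitely many $n$. The first Borel–Cantelli lemma now gives the convergence half.

Conversely, let $p\equiv P(\xi_{jk}>t_j\text{ for all large }j)$ be positive. For large $n$, let $C_n$ be the intersection of two independent events:

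- $\xi_n$ and $k-1$ of $\xi_1,\dots,\xi_{n-1}$ lie in $(t_{2n},t_n]$, and the other $2n-k$ of $\xi_1,\dots,\xi_{2n}$ exceed $t_n$.
- For every $j>2n$, fewer than $k$ of $\xi_{2n+1},\dots,\xi_j$ are $\le t_j$.

On $C_n$, the last of the events $E_j$ to occur is $E_n$. Hence the $C_n$ are disjoint. Moreover

$$P(C_n)\ge\binom{n-1}{k-1}\Big(\frac{c_n}{2n}\Big)^k\Big(1-\frac{c_1}n\Big)^{2n}P(\xi_{jk}>t_j\text{ for all }j>2n).$$

The product of the last two factors tends to $e^{-2c_1}p>0$. So $\sum P(C_n)\le1$ forces $\sum c_n^k/n<\infty$. □

## 3. The case of arbitrary df's

Consider independent observations with arbitrary df's, and write $\mathbb F_n$ and $\bar F_n$ for the empirical df and the average df of $n$ of them. Norms of ratios are now taken over the set where the denominator is positive. Theorem 4 of Shorack and Wellner (1978) asserts that the convergence half of Theorem 2 holds for $\|\mathbb F_n/\bar F_n\|$. In that generality the assertion fails, even for a single sequence $X_1,X_2,\dots$ with df's $F_1,F_2,\dots$.

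Take $X_i=2^{-i}(1+\xi_i)$. Then $\mathbb F_n(X_n)=1/n$ and $\bar F_n(X_n)=\xi_n/n$, so $\|\mathbb F_n/\bar F_n\|\ge1/\xi_n$. By the second Borel–Cantelli lemma this is a.s. at least $\lambda_n\equiv n$ infinitely often, although $n\lambda_n\nearrow$ and $\sum1/(n\lambda_n)<\infty$.

For a single independent sequence, the assertion becomes true if $\bar F_n$ is replaced by $F_n^*\equiv\max_{i\le n}F_i$. Indeed, the representation $X_i=F_i^{-1}(\xi_i)$ gives $\mathbb F_n\le\Gamma_n\circ F_n^*$. Hence $\|\mathbb F_n/F_n^*\|\le\|\Gamma_n/I\|$, and Theorem 2 applies.
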